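# Computing a critical point in optimal static output feedback is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static output feedback $\mathcal H_2$ problem is a standard test for local methods in nonlinear semidefinite programming. We prove that computing an approximate critical point of this problem, given a stabilizing gain, is PLS-complete. Hardness holds with identity weights and tolerance $1/2$, for stable single-input plants whose entries are integers bounded by the state dimension. Finding such a point in the connected component of the initial gain is PSPACE-hard. We also construct plants of dimension polynomial in $n$ on which every path of stabilizing gains from the initial gain to a critical one has length exponential in $n$. These are worst-case results, and the hard plants have very lightly damped modes.

**Mathematical subject classification:** 90C60, 90C30, 90C22, 93B52.

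**Key words:** nonlinear semidefinite programming, static output feedback, critical points, local search.

## 1 Introduction

The subject of this paper is the static output feedback $\mathcal H_2$ problem, written as the nonlinear semidefinite program (NLSDP)

$$\min_{F,L}\ \{\operatorname{tr}(LQ_F);\ A_FL+LA_F^\top+P=0,\ A_FL+LA_F^\top\prec0,\ L\succ0\},\tag{SOF}$$

where $A_F=A+BFC$ and $Q_F=Q+C^\top F^\top RFC$. The triple $(A,B,C)$ is the *plant*, $A$ has order $N$, and the *weights* $P,Q,R$ are positive definite. A gain $F$ is part of a feasible pair exactly when it is *stabilizing*, that is, when $A_F$ is Hurwitz. It then determines $L$, and we write $J(F)$ for the objective value.

Levine and Athans [13] derived the optimality conditions in 1970. The early algorithms for solving them are surveyed in [16].

Later the problem became a benchmark for NLSDP. Leibfritz and Mostafa [12] treated it by an interior point trust region method. Gómez and Ramírez [7] combined sequential semidefinite programming [3] with a filter. Under boundedness and a constraint qualification, they proved that their algorithm reaches or accumulates at a critical point unless its restoration phase fails. They tested it on (SOF) with identity weights, a stabilizing initial gain and tolerance $10^{-3}$.

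These methods rest on the view that the global problem is hard, while a critical point is within reach once a stabilizing gain is known. The first half of this view was confirmed in 2026, when Löfberg [15], Ahmadi, Chaudhry, Narang and Tang [1], Barkai and Shames [2] and Liu [14] proved that deciding the existence of a stabilizing gain is NP-hard. Those results do not address the second half, which concerns a problem that always has a solution.

For the second half there are upper bounds. The gradient method finds a gain with $\|\nabla J\|\le\varepsilon$ in $O(\varepsilon^{-2})$ steps [4]. The constant depends on the initial cost, however, and that cost can be exponential in the length of the input.

Lower bounds are known for other classes of problems. Fearnley, Goldberg, Hollender and Savani showed that finding a Karush-Kuhn-Tucker (KKT) point over a box is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [5], even for quadratic objectives [6]. In the quadratic case the hardness requires a very small tolerance, because of Ye's approximation scheme [20]. Hollender and Zampetakis [9] proved that unconstrained stationarity of general smooth functions is complete for PLS, the class of all polynomial local search problems [10].

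Our aim is to determine the complexity of the local problem for (SOF). Call a plant *simple* if it has one input, $A$ is Hurwitz, all entries are integers of modulus at most $N$, and the rows of $C$ are distinct rows of the identity. With identity weights, we prove the following.

* Computing an $\varepsilon$-critical point from a stabilizing gain is PLS-complete. It is PLS-hard already for simple plants and $\varepsilon=1/2$, even if the gradient is measured relative to the cost (Theorem 11). So unless $\mathrm{PLS}=\mathrm{FP}$, no algorithm runs in time polynomial in the dimension, the magnitude of the integer data and $1/\varepsilon$.
* For simple plants, it is PSPACE-hard to find such a point in the connected component of the initial gain. It is also PSPACE-hard to decide whether two stabilizing gains lie in the same component (Theorem 12).
* Without any complexity assumption, a method whose successive gains are joined by segments of stabilizing gains needs at least $2^n/(n+1)$ steps on certain simple plants of dimension polynomial in $n$ (Theorem 13).

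To our knowledge, no hardness result for critical points of (SOF) has been published before.

The proof makes the stabilizing set a thin tube around the forest traced by a local search algorithm, and makes $J$ an inverse barrier function on that tube. Local maximum cut is known to give PLS-hardness of *second-order* points over a box [11]. Here every saddle point would be a valid answer, so saddle points away from the roots of the forest must be excluded on the whole stabilizing set.

Two devices in our plant also appear in the NP-hardness proofs. Different constraints are placed at different frequencies [1, 15], and large gains are excluded through the behaviour of the plant in the right half-plane [15]. What we add is control of the cost and of its gradient, to exponential accuracy and with small integer data.

Section 2 fixes the definitions and the results that we quote. Section 3 encodes local search by quadratic inequalities, and Section 4 realizes such inequalities by a plant. The main theorems are proved in Section 5, and Section 6 concludes.

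## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_\infty$ for the maximum norm. The phrase "within $a$ of" always refers to $\|\cdot\|_\infty$. Complexity is measured in the Turing model.

The inequalities in (SOF) are strict and carry no multipliers. If $K$ is the multiplier of the equation, the KKT conditions are $L\succ0$ and

$$A_FL+LA_F^\top+P=0,\tag{1a}$$
$$A_F^\top K+KA_F+Q_F=0,\tag{1b}$$
$$2(B^\top K+RFC)LC^\top=0.\tag{1c}$$

When $F$ is stabilizing and (1a), (1b) hold, the left side of (1c) equals $\nabla J(F)$ [13].

**Definition 1.** Let the weights be identities and let $0<\varepsilon\le1/2$. A triple $(F,L,K)$, with $L\succeq0$ and $K$ symmetric, is *$\varepsilon$-critical* if the three left sides in (1) have norm at most $\varepsilon$. It is *weakly $\varepsilon$-critical* if the bound on the third is relaxed to $\varepsilon(1+\operatorname{tr}(LQ_F))$.

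The problem SOF-CRITICAL takes as input a rational plant with $C$ of full row rank, a rational stabilizing gain $F_0$ and a rational $\varepsilon\in(0,1/2]$. It asks for a rational $\varepsilon$-critical triple.

Call the weights *admissible* if their eigenvalues lie in $[1/2,2]$. Errors in the two Lyapunov equations amount to a change of weights.

**Lemma 2.** *If $(F,L,K)$ is weakly $\varepsilon$-critical, then $F$ is stabilizing, and the cost $J$ for some admissible weights satisfies $\|\nabla J(F)\|<1+J(F)$. If the triple is $\varepsilon$-critical, then $\|\nabla J(F)\|<1$ for these weights.*

**Proof.** Let $E_1,E_2$ be the left sides of (1a), (1b). The weights $P'=I-E_1$, $Q'=I-E_2$, $R'=I$ are admissible, and they make (1a), (1b) exact. If $y^*A_F=\lambda y^*$ with $y\ne0$, then $2\operatorname{Re}\lambda\cdot y^*Ly=-y^*P'y<0$. Hence $F$ is stabilizing. The left side of (1c) is the gradient of the cost $J$ for the new weights. Finally, $Q'\succeq I/2$ gives $J(F)\ge\frac12\operatorname{tr}(LQ_F)$. $\square$

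A cut of a graph with nonnegative integer edge weights is *locally maximal* if moving one node does not increase its weight. We use three known results.

* **(F1)** Finding a locally maximal cut is PLS-complete [19].
* **(F2)** Finding a locally maximal cut that is reachable from a given cut by improving moves is PSPACE-hard [18, 19]; see also [17].
* **(F3)** It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-bit changes through satisfying assignments [8].

We put these problems in a common format. A *program* with input $x\in\mathbb R^n$, $n\ge2$, is a list of lines

$$z_l=x_l\quad(l\le n),\qquad z_l=a_l(z)\,b_l(z)\quad(n<l\le p).$$

Here $a_l,b_l$ are rational affine functions of $z_1,\dots,z_{l-1}$, and we require that all $z_l\in[0,1]$ whenever $x\in[0,1]^n$. A Boolean circuit is a program, with AND and NOT written as $zz'$ and $(1-z)\cdot1$.

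A *marked cube* consists of two objects.

* A graph $\Gamma$ containing all vertices and some edges of $[0,1]^n$. It is given by Boolean circuits $e_1,\dots,e_n$, where $e_k$ does not read bit $k$, and $e_k(u)=0$ exactly when the edge at $u$ in direction $k$ belongs to $\Gamma$.
* A multilinear polynomial $V$ with integer values at the vertices. It is given by a positive integer $W$ and a program that computes $V/W$.

We regard $\Gamma$ as a subset of $\mathbb R^n$ and each $e_k$ as a polynomial. The marked cube is *oriented* if $V$ differs at the two ends of every edge of $\Gamma$, and each vertex has at most one edge of $\Gamma$ leading to a larger value. A vertex with no such edge is a *sink*. Following these edges from either end of an edge of $\Gamma$ leads to the same sink. So each component of $\Gamma$ contains exactly one sink.

**Example 3.** Each of the following marked cubes can be written down in polynomial time.

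(a) For a weighted graph, let $V=\sum_{j<k}w_{jk}(x_j+x_k-2x_jx_k)$. Join every cut that is not locally maximal to the cut obtained by its improving move of least index. This marked cube is oriented, and its sinks are the locally maximal cuts.

(b) Let $y_1=x_1$, $y_k=y_{k-1}+x_k-2y_{k-1}x_k$ and $V=\sum_k2^{n-k}y_k$. At a vertex, $V$ is the position of that vertex in the reflected Gray code. Keep the edges along which $V$ changes by exactly one. This marked cube is oriented, and $\Gamma$ is a path from $0$ through all $2^n$ vertices.

(c) For a 3-CNF formula, let $V=0$ and keep the edges whose two ends satisfy the formula.

## 3 The quadratic system

Fix a marked cube. Put $t_k=x_k(1-x_k)$, and let $\mathcal P$ be the set of polynomials

$$t_jt_k\quad(j\ne k),\qquad t_ke_k^2\quad(1\le k\le n).$$

Take one program, with $p$ lines, that computes $V/W$, all $e_k$ and all members of $\mathcal P$. Allow an error in each line by defining $z=\Psi(x,r)$ through

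$$z_l=x_l\quad(l\le n),\qquad z_l=a_l(z)b_l(z)+r_l\quad(l>n).$$

The map $\Psi$ is a polynomial bijection of $\mathbb R^p$ with polynomial inverse.

Let the integer $\Lambda\ge2$ bound the sum of the moduli of the coefficients of every $a_l$ and $b_l$, and set

$$M=W(5\Lambda^2)^{2p},\qquad\rho=\frac1{32M^2},\qquad\eta=\rho^5,\qquad\delta=\eta^2,\qquad\sigma=\eta^4.$$

These numbers have polynomial length, and $M\ge\max\{p,W,400\}$.

Measure derivatives in the norms induced by $\|\cdot\|_\infty$. As long as $\|z\|_\infty\le2$, induction on $l$ bounds the first derivative of $z_l$ by $(5\Lambda^2)^l$ and the second by $(5\Lambda^2)^{2l}$. Consequently, when $(x,r)$ is within $1/(4M)$ of $[0,1]^n\times\{0\}$,

$$z\in[-\tfrac14,\tfrac54]^p,\ \text{ and the first two derivatives of each }Wz_l\text{ have norm at most }M.\tag{2}$$

In particular, the bound $M$ applies to $V$ and to each $e_k$ on the cube.

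The next lemma says that, away from the sinks, one can increase $V$ while moving into the tube defined by $\mathcal P$.

**Lemma 4.** *Let $x\in[0,1]^n$ satisfy $\pi(x)\le2\eta$ for all $\pi\in\mathcal P$. Then $x$ is within $\rho$ of $\Gamma$. If the marked cube is oriented and $x$ is not within $\rho$ of a sink, there is a vector $d$ with $\|d\|_\infty\le1$ such that*

$$\nabla V(x)^\top d\ge\tfrac14,\tag{3a}$$
$$\nabla\pi(x)^\top d\le-\pi(x)\quad\text{whenever }\pi\in\mathcal P,\ \pi(x)\ge\eta/2,\tag{3b}$$
$$d_k\ge-6x_k/\eta\ \text{ if }x_k<\rho,\qquad d_k\le6(1-x_k)/\eta\ \text{ if }1-x_k<\rho.\tag{3c}$$

**Proof.** Let $u$ be a nearest vertex, and use the coordinates $s_k=|x_k-u_k|\le1/2$. Since $s_k/2\le t_k\le s_k$, we have

$$s_js_k\le8\eta\quad(j\ne k),\qquad|e_k(x)-e_k(u)|\le M\max_{l\ne k}s_l.\tag{4}$$

Call $k$ *marked* if $e_k(u)=0$, and call $\pi$ *active* if $\pi(x)\ge\eta/2$. A dot denotes the derivative along $d$. For $s_k>0$,

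$$\frac{\dot t_k}{t_k}=\frac{1-2s_k}{1-s_k}\cdot\frac{\dot s_k}{s_k}.$$

The first factor lies in $[0,1]$, and it is at least $1/2$ when $s_k\le1/3$. Condition (3b) asks that $\dot\pi/\pi\le-1$ for active $\pi$.

*Case 1: $s_j\ge\rho$ for some $j$.* By (4), $s_k\le8\rho^4$ for $k\ne j$. If $j$ were unmarked, then $e_j(x)\ge1/2$ and $t_je_j^2\ge\rho/8>2\eta$. So $j$ is marked, and $x$ is within $\rho$ of an edge of $\Gamma$. Moreover $e_j(x)\le8M\rho^4\le\rho^3$, so $t_je_j^2$ is inactive.

Suppose that the marked cube is oriented. On this edge $\partial V/\partial s_j$ is a constant nonzero integer, so its modulus at $x$ is at least $1/2$. Take

$$\dot s_j=\operatorname{sign}\frac{\partial V}{\partial s_j}(x),\qquad\dot s_k=-\rho^{-2}s_k\quad(k\ne j).$$

Then $\|d\|_\infty=1$, (3c) holds, and $\dot V\ge\frac12-8M\rho^2\ge\frac14$.

Every active $\pi$ has a factor $t_k$ with $k\ne j$, and any such factor has logarithmic derivative at most $-\rho^{-2}/2$. A factor $t_j$ contributes at most $1/\rho$. If $t_ke_k^2$ is active, then $e_k^2\ge\eta/(16\rho^4)=\rho/16$. Thus $e_k\ge\rho/4$, and the factor $e_k^2$ contributes at most $8M/\rho$. Since $\rho^{-2}/2=16M^2/\rho$, (3b) follows.

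*Case 2: $s_k<\rho$ for all $k$.* Now $x$ is within $\rho$ of $u\in\Gamma$. If $k$ is unmarked, then $e_k(x)\ge1/2$. This gives $t_k\le8\eta$ and $s_k\le16\eta$, so every $t_kt_l$ is inactive. If $k$ is marked, (4) gives $t_ke_k^2\le8M^2\eta\rho=\eta/4$. Hence an active $\pi$ is either $t_kt_l$ with both indices marked, or $t_ke_k^2$ with $k$ unmarked.

Suppose that the marked cube is oriented and $u$ is not a sink. Let $j$ be the marked direction in which $V$ increases, and let $\mathcal I$ be the set of the other marked directions. At $x$ we have $\partial V/\partial s_j\ge1/2$, and $\partial V/\partial s_k\le-1/2$ for $k\in\mathcal I$. Put $Z=s_j+\eta+6\sum_{k\in\mathcal I}s_k$, so that $\eta\le Z\le1$. Take

$$\dot s_j=\frac{s_j+\eta}Z,\qquad\dot s_k=-\frac{6s_k}Z\quad(k\in\mathcal I),\qquad\dot s_k=-\rho^{-2}s_k\quad(k\text{ unmarked}).$$

Then $\|d\|_\infty\le1$ and (3c) holds. The moduli of the marked components sum to one, so $\dot V\ge\frac12-16M\rho^3\ge\frac14$.

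A factor $t_k$ with $k\in\mathcal I$ has logarithmic derivative at most $-3/Z$. If $t_jt_k$ is active, then $s_j\ge\eta/(2\rho)\ge\eta$, and so $\dot t_j/t_j\le2/Z$. This proves (3b) for products of two marked factors. For $t_ke_k^2$ with $k$ unmarked, the logarithmic derivative is at most $-\rho^{-2}/2+4M\le-1$. $\square$

We now treat $z\in\mathbb R^p$ as the variable, and write $(x,r)=\Psi^{-1}(z)$. Let $g_0=1+z_{l_0}$, where line $l_0$ computes $V/W$. Let $g_1,\dots,g_m$ be the functions

$$x_k,\quad1-x_k\quad(k\le n),\qquad\delta\pm r_l\quad(l>n),\qquad\eta-z_l\quad(\text{line }l\text{ computes a member of }\mathcal P).$$

Since $r_l=z_l-a_l(z)b_l(z)$, each $g_j$ is an affine function plus a product of two affine functions.

**Lemma 5.**

*(a) For every vertex $u$ one can compute in polynomial time a rational point $z^u$, with $x$-part within $\eta$ of $u$, at which $g_1,\dots,g_m>\sigma$. If $uu'$ is an edge of $\Gamma$, these inequalities hold along a path from $z^u$ to $z^{u'}$.*

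*(b) If $g_1(z),\dots,g_m(z)\ge-\sigma$, then $z\in[-\frac14,\frac54]^p$, all $\|\nabla g_j(z)\|\le M$, and $x$ is within $1/4$ of $\Gamma$.*

*(c) If, in addition, the marked cube is oriented and $x$ is not within $1/4$ of a sink, there is a Euclidean unit vector $v$ such that $\nabla g_j(z)^\top v\ge\sigma$ for $j=0$ and for every $j$ with $g_j(z)\le\sigma$.*

**Proof.** (a) Obtain $x^u$ by moving each coordinate of $u$ into the cube by $\eta/2$. Run the program at $x^u$, rounding each line $l>n$ to a nearest multiple of $\delta$. This gives $z^u=\Psi(x^u,r^u)$ with $\|r^u\|_\infty\le\delta/2$.

All members of $\mathcal P$ are at most $\eta/2$ at $x^u$. The same holds on the segment $[x^u,x^{u'}]$ if $uu'$ is an edge of $\Gamma$ in direction $j$, because there $t_k\le\eta/2$ for $k\ne j$ and $e_j\le M\eta/2$. By (2), $g_1,\dots,g_m\ge\delta/2$ at $z^u$ and on the image under $\Psi$ of the segment from $(x^u,r^u)$ to $(x^{u'},r^{u'})$.

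(b) Let $x'$ be the projection of $x$ onto the cube. Then $(x,r)$ is within $2\delta$ of $(x',0)$. So (2) applies, and $z$ is within $2M\delta\le\eta/4$ of $\Psi(x',0)$. Therefore $\pi(x')\le2\eta$ for all $\pi\in\mathcal P$, and Lemma 4 applies to $x'$. Also $\|\nabla g_j(z)\|\le1+4\Lambda^2\le M$.

(c) Let $d$ be the vector given by Lemma 4 at $x'$. With $\mathbf 1$ the vector of ones, put

$$\dot x=d+\delta(\tfrac12\mathbf 1-x'),\qquad\dot r=-r,\qquad\dot z=D\Psi(x,r)(\dot x,\dot r).$$

By (2), $\dot z$ is within $4M\delta$ of $D\Psi(x',0)(d,0)$. Hence (3a) gives $\dot g_0\ge1/(4W)-4M\delta\ge\delta$. Now let $g_j(z)\le\sigma$.

* If $g_j=\eta-z_l$, the corresponding $\pi$ has $\pi(x')\ge\eta/2$. By (3b), $\dot g_j\ge\eta/2-4M\delta\ge\delta$.
* If $g_j=\delta\pm r_l$, then $\dot g_j=\delta-g_j\ge\delta/2$.
* If $g_j$ is $x_k$ or $1-x_k$, then (3c) gives $\dot g_j\ge\delta/4-6\sigma/\eta\ge\delta/8$.

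Finally, $\|\dot z\|\le2M^2$ and $\delta/(16M^2)\ge\sigma$. So $v=\dot z/\|\dot z\|$ has the required property. $\square$

## 4 The plant

This section is independent of the previous one. Its input, of bit length $\ell$, is a rational $\nu\in(0,1)$ and a list of functions

$$g_j(F)=\alpha_j(F)+a_j(F)b_j(F),\qquad j=1,\dots,m,$$

where $\alpha_j,a_j,b_j$ are rational affine functions of a row vector $F\in\mathbb R^p$. We build a plant with one oscillating mode for each $j$, whose damping is nearly proportional to $g_j(F)$. The letter $i$ denotes the imaginary unit.

For an integer $q\ge1$, put

$$\beta=2^{-q},\qquad k=4q,\qquad h(s)=(1+s/k)^{-k}.$$

Then $|1/h(s)|\le e^{|s|}$ for all $s$, and $|h(s)|\le2$ for $\operatorname{Re}s\ge-1/2$.

In this section the constants in $O(\cdot)$ are at most $2^{\operatorname{poly}(\ell)}\operatorname{poly}(q)$, for fixed polynomials, and are uniform over admissible weights. We take $q$ to be a sufficiently large polynomial in $\ell$. Each of the finitely many $O(\beta)$ bounds below is then smaller than $\nu/10$.

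**Construction**

**Step 1 (attenuator).** From a scalar input $v_0$, define the states
$$\dot v_t=-kv_t+\tfrac k2v_{t-1},\qquad t=1,\dots,k.$$
The transfer function from $v_0$ to $v_k$ is $\beta^4h(s)$.

**Step 2 (core).** Define lags and oscillators by
$$\dot\chi_l=-l\chi_l+v_0\quad(l=1,\dots,2p+2m),\qquad\dot\psi_j=ij\,\psi_j+v_k\quad(j=1,\dots,m).$$
Let $\xi^0$ be the real vector of the states $\chi_l$, $\operatorname{Re}\psi_j$ and $\operatorname{Im}\psi_j$.

**Step 3 (output network).** Let $D=\sum_{t=1}^k2^{-t}D_t$, where the $D_t$ have $p+1$ rows and entries in $\{-1,0,1\}$. They are chosen in Step 5. With $y^0=0$, define
$$\dot\xi^t=-k\xi^t+k\xi^{t-1}\quad(1\le t<k),$$
$$\dot y^t=-ky^t+\tfrac k2\left(y^{t-1}+D_{k+1-t}\,\xi^{t-1}\right)\quad(1\le t\le k).$$
This is Horner's scheme, and the transfer matrix from $\xi^0$ to $y^k$ is $h(s)D$.

**Step 4 (feedback).** Let $A^0$ and $B$ be the state matrix and input vector of Steps 1–3. Let the row $c_0$ select the first component of $y^k$, and let $C$ select the other $p$ components. Put $A=A^0+Bc_0$, $c_F=c_0+FC$ and $G(s)=(sI-A^0)^{-1}$. Then

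$$\det(sI-A_F)=\det(sI-A^0)\,(1-T(s,F)),\qquad T(s,F)=c_FG(s)B.\tag{5}$$

By Steps 1–3,

$$T=H+\beta^4h(s)^2\sum_{0<|j|\le m}\frac{r_j(F)}{s-ij},\qquad H(s,F)=h(s)\sum_{l=1}^{2p+2m}\frac{f_l(F)}{s+l}.\tag{6}$$

Here the $f_l$ are real affine functions, the $r_j$ are complex affine functions, and the coefficients of $r_{-j}$ are conjugate to those of $r_j$. The entries of $D$ are the coefficients of $f_l$, $2\operatorname{Re}r_j$ and $-2\operatorname{Im}r_j$.

**Step 5 (interpolation).** Determine $f_l$ and $r_j$ from

$$H(l,F)=\beta F_l,\qquad H(p+l,F)=-\beta F_l\qquad(l=1,\dots,p),\tag{7a}$$
$$H(\pm ij,F)=\pm i\beta b_j,\qquad h(\pm ij)^2r_{\pm j}=\pm i\beta a_j-\beta^2\alpha_j\qquad(j=1,\dots,m).\tag{7b}$$

Then truncate the entries of $D$ to $k$ binary digits.

The conditions on $H$ in Step 5 form a linear system with a nonsingular Cauchy matrix that does not depend on $q$. The system is invariant under conjugation, so its solution is real. It can be computed exactly in polynomial time. All entries of $D$ are $O(\beta)$, hence less than one in modulus, and the truncated matrix has the form required in Step 3. After truncation, (7) holds with error $O(\beta^4(1+\|F\|_\infty))$.

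The state dimension is $N=k(3p+4m+2)$. The entries of $A,B,C$ are integers of modulus at most $N$, and the rows of $C$ are distinct rows of the identity.

For $0<|j|\le m$, let $\Delta_j$ be the open disc of radius $1/4$ about $ij$. Put

$$\mathcal D=\{\operatorname{Re}s\ge-\tfrac12\}\setminus\bigcup_j\Delta_j,\qquad\mathcal U=\{F\in\mathbb C^p:\|F\|_\infty<3\}.$$

The matrix $A^0$ is block triangular, with the three diagonal blocks of Steps 1–3. In the first and third blocks, each entry of the resolvent has the form $a(s+k)^{-1}(1+s/k)^{-t}$ with $|a|\le1$ and $0\le t\le k$. The second block is normal, and its spectrum is at distance at least $1/4$ from $\mathcal D$. So all three resolvents have entries of modulus at most $4$ on $\mathcal D$. Hence, for an absolute constant $c'$,

$$\|G(s)\|\le N^{c'}\qquad(s\in\mathcal D).\tag{8}$$

**Lemma 6.**

*(a) A real gain with $\|F\|_\infty\ge2/\beta$ is not stabilizing.*

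*(b) Let $F$ be real with $\|F\|_\infty\le2/\beta$, or let $F\in\mathcal U$. For $j=1,\dots,m$, the matrix $A_F$ has eigenvalues $\lambda_{\pm j}\in\Delta_{\pm j}$ with*

$$\gamma_j:=-\frac{\lambda_j+\lambda_{-j}}2=\beta^6\left(\frac{g_j(F)}{1+\beta^2b_j(F)^2}+O(\beta)\right).\tag{9}$$

*(c) For $F\in\mathcal U$, each $\lambda_{\pm j}$ is simple, and all other eigenvalues have real part less than $-1/2$. Moreover, $(sI-A_F)^{-1}=O(1)$ on $\mathcal D$.*

**Proof.** (a) By (6) and (7a), at one of the points $s=1,\dots,2p$ we have
$$T(s,F)\ge\beta\|F\|_\infty\left(1-O(\beta^3)\right)>1.$$
The function $T(\cdot,F)$ is real and continuous on $(0,\infty)$, and it tends to zero at infinity. So it takes the value one there, and (5) gives a positive eigenvalue.

(b) In both ranges, $f_l(F)$, $r_j(F)$, $\beta a_j(F)$, $\beta b_j(F)$ and $\beta\alpha_j(F)$ are $O(1)$. Also $|1\mp i\beta b_j|\ge1/2$. For real $F$ this holds because $b_j(F)$ is real, and on $\mathcal U$ because $\beta b_j=O(\beta)$. Put

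$$\zeta_\pm=\frac{\pm i\beta a_j-\beta^2\alpha_j}{1\mp i\beta b_j}=O(1).$$

By (5), the eigenvalues in $\Delta_{\pm j}$ are the zeros of the holomorphic function $(s\mp ij)(1-T)$. Substitute $s=\pm ij+\beta^4\zeta$ with $|\zeta-\zeta_\pm|\le1$. From (6) and (7b),

$$\beta^{-4}(s\mp ij)(1-T)=(1\mp i\beta b_j)(\zeta-\zeta_\pm)+O(\beta^3).$$

Rouché's theorem gives an eigenvalue $\lambda_{\pm j}=\pm ij+\beta^4\zeta_\pm+O(\beta^7)$. Now (9) follows from

$$\zeta_++\zeta_-=-\frac{2\beta^2(\alpha_j+a_jb_j)}{1+\beta^2b_j^2}.$$

(c) On $\mathcal D\times\mathcal U$ we have $T=O(\beta)$. By (5) there is no eigenvalue in $\mathcal D$. By Rouché's theorem, each $\Delta_j$ contains exactly one eigenvalue, counted with multiplicity. The resolvent bound follows from (8) and the Sherman–Morrison formula

$$(sI-A_F)^{-1}=G(s)+\frac{G(s)B\,c_FG(s)}{1-T(s,F)}.\qquad\square\tag{10}$$

It follows that $\lambda_j$ and its spectral projector $\Pi_j(F)$ are holomorphic on $\mathcal U$. Let $\Pi_j^0$ be the spectral projector of $A^0$ at $ij$. The matrix $A_F-A^0$ is not small, but the projectors hardly move.

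**Lemma 7.** *On $\mathcal U$ we have $\Pi_j(F)=\Pi_j^0+O(\beta)$ and $C\Pi_j(F)=O(\beta)$.*

**Proof.** Call a function on $\partial\Delta_j$ *almost holomorphic* if it differs by $O(\beta)$ from a function that is holomorphic near $\overline{\Delta}_j$ and is $O(1)$ on $\partial\Delta_j$. Products of such functions are almost holomorphic, and their integrals over $\partial\Delta_j$ are $O(\beta)$.

The only poles of $G$ in $\operatorname{Re}s>-1$ come from the oscillators. The input reaches the oscillators only through the factor $\beta^4h(s)$ of Step 1. Hence $G(s)B$ is almost holomorphic.

Next consider $c_0G(s)$ and $CG(s)$. Their columns belonging to the lags and to the output network are holomorphic in $\operatorname{Re}s>-1$. The remaining states reach $y^k$ only through $h(s)D=O(\beta)$. Hence $CG(s)$ and $c_FG(s)$ are almost holomorphic. So is $1/(1-T)=1+O(\beta)$.

Integrating (10) over $\partial\Delta_j$ gives the first claim. Integrating $CG(s)$ gives $C\Pi_j^0=O(\beta)$, and the second claim follows. $\square$

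**Proposition 8.** *The plant above is constructed in polynomial time and has the following properties, where $c$ is an absolute constant.*

*(a) Every stabilizing $F\in\mathbb R^p$ satisfies $g_j(F)\ge-\nu$ for all $j$.*

*(b) For any admissible weights there are numbers $\tau\ge1$ and $w_j\in[\frac14,N^c]$, and smooth real functions $\varphi_j$ and $S$ on the box $\|F\|_\infty<2$, such that*

$$|\varphi_j-g_j|,\quad\|\nabla\varphi_j-\nabla g_j\|,\quad|S|,\quad\|\nabla S\|\ \le\ \nu.$$

*A gain in this box is stabilizing if and only if all $\varphi_j(F)>0$. In that case*

$$J(F)=\tau\left(\sum_{j=1}^m\frac{w_j}{\varphi_j(F)}+S(F)\right).\tag{11}$$

**Proof.** (a) By Lemma 6(a), $\|F\|_\infty<2/\beta$, so $1+\beta^2b_j^2=O(1)$. Stability gives $\operatorname{Re}\gamma_j>0$. Then (9) yields $g_j(F)\ge-O(\beta)$.

(b) For $F\in\mathcal U$, write

$$e^{tA_F}=\sum_{0<|j|\le m}e^{\lambda_jt}\Pi_j+E(t),\qquad E(t)=\frac1{2\pi i}\oint e^{ts}(sI-A_F)^{-1}ds.$$

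The contour is the boundary of $\{\operatorname{Re}s\le-\frac12,\ |s|\le1+\sup_{\mathcal U}\|A_F\|\}$. By Lemma 6(c), $E(t)$ is holomorphic in $F$, and $E(t)=O(e^{-t/2})$ for $t\ge0$.

For a real stabilizing $F$, substitute this expansion into

$$J(F)=\int_0^\infty\operatorname{tr}\left(Q_Fe^{tA_F}Pe^{tA_F^\top}\right)dt.$$

The pair of modes $(j,l)$ contributes $-\operatorname{tr}(Q_F\Pi_jP\Pi_l^\top)/(\lambda_j+\lambda_l)$. Unless $l=-j$, the denominator has modulus at least $1/2$ throughout $\mathcal U$. The integrals that contain $E(t)$ converge uniformly on $\mathcal U$, since $\operatorname{Re}\lambda_j\le1/4$. Therefore

$$J=\sum_{j=1}^m\frac{\widetilde w_j}{\gamma_j}+\widetilde S,\qquad\widetilde w_j=\operatorname{tr}(Q_F\Pi_jP\Pi_{-j}^\top),$$

where $\widetilde S$ is holomorphic and $O(1)$ on $\mathcal U$.

By Lemma 7,
$$\widetilde w_j=w_j+O(\beta),\qquad w_j:=\operatorname{tr}\left(Q\Pi_j^0P(\Pi_j^0)^*\right).$$
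A nonzero projector has norm at least one, so $w_j\ge1/4$. By (8), $w_j\le N^c$. Set

$$\tau=\beta^{-6},\qquad\varphi_j=\tau\gamma_jw_j/\widetilde w_j,\qquad S=\widetilde S/\tau.$$

Then (11) holds. By (9), the holomorphic functions $\varphi_j-g_j$ and $S$ are $O(\beta)$ on $\mathcal U$. Cauchy's estimates give the same bound for their gradients on $\|F\|_\infty<2$.

For real $F$ all these functions are real, $\widetilde w_j>0$ and $\gamma_j=-\operatorname{Re}\lambda_j$. The stability criterion now follows from Lemma 6(c). $\square$

## 5 Complexity results

We now combine the two constructions. Fix a marked cube, a vertex $u^0$ and a rational scale $\omega\in(0,1]$. With the notation of Section 3, put

$$z(F)=z^{u^0}+F^\top/\omega,\qquad F^u=\omega\,(z^u-z^{u^0})^\top.$$

Let $x(F)$ consist of the first $n$ coordinates of $z(F)$.

**Proposition 9.** *One can construct in polynomial time a simple plant with the following properties.*

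*(a) Along any path of stabilizing gains, $x(F)$ stays within $1/4$ of a single component of $\Gamma$.*

*(b) Every $F^u$ is stabilizing. It lies in the same component of the stabilizing set as $0$ if and only if $u$ and $u^0$ lie in the same component of $\Gamma$.*

*(c) Suppose that the marked cube is oriented, $F$ is stabilizing, and $x(F)$ is not within $1/4$ of a sink. Then, for all admissible weights,*

$$\omega\|\nabla J(F)\|\ge1+\frac\sigma{12}J(F).\tag{12}$$

**Proof.** Let $\kappa=2^{-\theta}$, with $\theta$ a positive integer. Apply Proposition 8, with $\nu=\kappa\sigma/2$, to the functions

$$\kappa g_0(z(F)),\quad g_1(z(F)),\ \dots,\ g_m(z(F)),$$

which we index by $0,\dots,m$. The resulting dimension $N$ is polynomial in $\theta$ and in the length of the data. Taking $\theta$ to be a sufficiently large polynomial in that length, we obtain

$$\frac\sigma{144\kappa}\ge\frac{9mMN^c}{\sigma^2}+3.\tag{13}$$

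(a) If $F$ is stabilizing, then $g_j(z(F))\ge-\sigma$ for $j\ge1$. By Lemma 5(b), $\|F\|_\infty\le3/2$ and $x(F)$ is within $1/4$ of $\Gamma$. Disjoint faces of the cube are at distance one in $\|\cdot\|_\infty$, and hence so are different components of $\Gamma$. This proves (a).

(b) At the points and on the paths of Lemma 5(a), we have $\|F\|_\infty\le3/2$, $g_0\ge3/4$ and $g_1,\dots,g_m>\sigma$. So all $\varphi_j$ are positive there, and these gains are stabilizing. Together with (a), this proves (b). In particular $F^{u^0}=0$ is stabilizing, so the plant is simple.

(c) Take $v$ from Lemma 5(c) at $z(F)$, and let a dot denote the derivative at $F$ along $\omega v^\top$. Then $\dot z=v$. The terms $J_j=w_j/\varphi_j>0$ of (11) satisfy $-\dot J_j=J_j\dot\varphi_j/\varphi_j$. We bound $-\dot J_j-\frac\sigma{12}J_j$ from below.

* For $j=0$ we have $\dot\varphi_0\ge\kappa\sigma/2$ and $\varphi_0\le3\kappa$. So $-\dot J_0\ge\sigma J_0/6$ and $J_0\ge1/(12\kappa)$. The lower bound is $\sigma/(144\kappa)$.
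* If $j\ge1$ and $g_j\le\sigma$, then $\dot\varphi_j\ge\sigma/2$ and $\varphi_j\le2\sigma$. So $-\dot J_j\ge J_j/4$, and the lower bound is $0$.
* If $j\ge1$ and $g_j>\sigma$, then $\varphi_j\ge\sigma/2$ and $|\dot\varphi_j|\le2M$. The lower bound is $-9MN^c/\sigma^2$.

Also $-\dot S-\frac\sigma{12}S\ge-2$. Adding these bounds and using (13), we get $-\dot J-\frac\sigma{12}J\ge\tau\ge1$. This implies (12). $\square$

The upper bounds come from coordinate descent on a grid. The estimates that it needs are of a standard kind; compare [4].

**Lemma 10.** *SOF-CRITICAL belongs to PLS. A solution whose gain lies in the same component of the stabilizing set as $F_0$ can be computed in polynomial space.*

**Proof.** For rational $F$, stability can be tested in polynomial time, and $L$, $K$ and $J(F)$ can then be computed exactly. Let $\bar J=J(F_0)$, and let $F$ be stabilizing with $J(F)\le\bar J$. Since $Q_F\succeq I$, we have $\operatorname{tr}L\le\bar J$.

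Testing (1a) on an eigenvector of $L$ gives $L\succeq I/(2\|A_F\|)$. Therefore
$$\|FC\|^2\le2\bar J\left(\|A\|+\|B\|\,\|FC\|\right).$$
As $C$ has full row rank, $\|F\|$ is bounded by a computable number of polynomial length.

Let $\|\Delta\|\le\varrho:=1/\big(4\bar J(1+\|B\|^2+\|C\|^2)\big)$. Then $A_{F+\Delta}L+LA_{F+\Delta}^\top\preceq-I/2$. So $F+\Delta$ is stabilizing, and its solution of (1a) is at most $2L$. The solution operator of the Lyapunov equation at $F+\Delta$ preserves the semidefinite order. Its norm, induced by the spectral norm on symmetric matrices, is therefore at most $2\bar J$. Differentiating (1a) twice now bounds $\|\nabla^2J(F+\Delta)\|$ by a computable integer $\Theta\ge1$ of polynomial length.

Let $d$ be the number of entries of $F$, and let $\mu=\min\{\varrho,\varepsilon/(d\Theta)\}$. Define a local search problem as follows. Its solutions are the stabilizing gains in $F_0+\mu\mathbb Z^d$ of cost at most $\bar J$, and a move changes one entry by $\pm\mu$. At a local optimum, Taylor's formula bounds each partial derivative of $J$ by $\Theta\mu/2$ in modulus. Hence $(F,L,K)$ is $\varepsilon$-critical.

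The search from $F_0$ uses polynomial space, and each move follows a segment of stabilizing gains. $\square$

The main results follow.

**Theorem 11.** *SOF-CRITICAL is PLS-complete. It remains PLS-hard for simple plants with $F_0=0$ and $\varepsilon=1/2$, even if weakly $\varepsilon$-critical triples are accepted.*

**Proof.** Membership is Lemma 10. For hardness, apply Proposition 9 to Example 3(a), with any $u^0$ and with $\omega=\sigma/12$. Let $(F,L,K)$ be weakly $\frac12$-critical. By Lemma 2, $F$ is stabilizing and $\|\nabla J(F)\|<1+J(F)$ for some admissible weights. So (12) fails, and $x(F)$ is within $1/4$ of a sink. Rounding $x(F)$ gives a locally maximal cut, and (F1) completes the proof. $\square$

**Theorem 12.** *The following problems are PSPACE-hard for simple plants.*

*(a) Find a weakly $\frac12$-critical triple whose gain lies in the component of the stabilizing set that contains $0$. This problem is also solvable in polynomial space.*

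*(b) Decide whether a given rational stabilizing gain lies in that component.*

**Proof.** The stabilizing set is open, so its components are path connected.

(a) Use the plant from the previous proof, with $u^0$ the given cut. By Proposition 9(a), rounding $x(F)$ gives the sink in the component of $\Gamma$ that contains $u^0$. This cut is reached from $u^0$ by improving moves, so (F2) applies. The upper bound is Lemma 10.

(b) Apply Proposition 9(b) to Example 3(c), with $\omega=1$, and use (F3). $\square$

**Theorem 13.** *For every $n\ge2$ there is a simple plant, of dimension polynomial in $n$, with the following property. Every path of stabilizing gains from $0$ to the gain of a $\frac12$-critical triple has length at least $(2^n-1)/2$. If the path is polygonal, it has at least $2^n/(n+1)$ segments.*

**Proof.** Apply Proposition 9 to Example 3(b), with $u^0=0$ and $\omega=1$. Along the given path, the curve $x(F)$ stays within $1/4$ of $\Gamma$. It starts within $1/4$ of the first vertex of $\Gamma$. By Lemma 2 and (12), it ends within $1/4$ of the last.

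Any other vertex $u$ divides $\Gamma$ into two subpaths. Their closed $1/4$-neighborhoods cover the curve, and both meet it. By connectedness, some point of the curve is within $1/4$ of an edge of each subpath. These two edges cannot be disjoint, so they meet at $u$ and have different directions. The point is therefore within $1/4$ of $u$.

Thus the curve visits the $1/4$-neighborhoods of all $2^n$ vertices. They are at mutual distance at least $1/2$, which gives the bound on the length. Each coordinate is monotone along a segment, so one segment visits at most $n+1$ of them. $\square$

**Remark 14.** Theorem 13 does not cover methods that may leave the stabilizing set, such as the filter algorithm of [7]. Theorem 11 covers every algorithm.

Theorem 11 also bears on the restoration failures discussed in [7, Remark 5]. Finding an approximate KKT point of a smooth function on a box, in the model of [5], belongs to CLS. So unless $\mathrm{PLS}=\mathrm{CLS}$, one cannot construct in polynomial time a merit function of that kind all of whose approximate KKT points yield $\frac12$-critical triples. This remains true when a stabilizing gain is known.

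**Remark 15.** Our plants have exponentially small damping and exponentially large cost, although their entries are small. At a fixed tolerance a large cost is unavoidable, because the gradient method needs a number of steps polynomial in the norms of the data, $J(F_0)$ and $1/\varepsilon$ [4]. For weakly critical triples we also make the stabilizing set exponentially small. For critical triples this is unnecessary, since the proofs work with $\omega=1$. We do not claim that the plants are minimal realizations.

## 6 Conclusions

Computing an approximate critical point of (SOF) from a stabilizing gain is as hard as any polynomial local search problem. This holds with one input, identity weights, small integer data and a fixed tolerance. Unless $\mathrm{PLS}=\mathrm{FP}$, the global convergence theorems for filter and other NLSDP methods therefore cannot be strengthened to guarantee such a point in polynomial time on this benchmark class.

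Methods that move along segments of stabilizing gains face two further obstacles. They solve a PSPACE-hard problem, and they can be forced along exponentially long paths.

The hard plants are finely tuned. We do not know whether critical points can be found in expected polynomial time after a small random perturbation of the plant, when a stabilizing gain for the perturbed plant is given.

## References

[1] A.A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, *Complexity of output feedback stabilization*. arXiv:2609.20636 (2026).

[2] G. Barkai and I. Shames, *On the NP-hardness of unconstrained static output feedback stabilization*. arXiv:2609.38728 (2026).

[3] B. Fares, D. Noll and P. Apkarian, *Robust control via sequential semidefinite programming*. SIAM J. Control Optim., **40**(6) (2002), 1791–1820.

[4] I. Fatkhullin and B. Polyak, *Optimizing static linear feedback: gradient method*. SIAM J. Control Optim., **59**(5) (2021), 3887–3911.

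[5] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*. J. ACM, **70**(1) (2022). arXiv:2011.01929.

[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, *The complexity of computing KKT solutions of quadratic programs*. Proc. STOC (2024). arXiv:2311.13738.

[7] W. Gómez and H. Ramírez, *A filter algorithm for nonlinear semidefinite programming*. Comput. Appl. Math., **29**(2) (2010), 297–328.

[8] P. Gopalan, P.G. Kolaitis, E. Maneva and C.H. Papadimitriou, *The connectivity of Boolean satisfiability: computational and structural dichotomies*. SIAM J. Comput., **38**(6) (2009), 2330–2355.

[9] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*. arXiv:2310.09157 (2023).

[10] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, *How easy is local search?* J. Comput. System Sci., **37**(1) (1988), 79–100.

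[11] A. Kontogiannis, I. Panageas and V. Pollatos, *The computational complexity of avoiding strict saddle points in constrained optimization*. arXiv:2604.02285 (2026).

[12] F. Leibfritz and M.E. Mostafa, *An interior point constrained trust region method for a special class of nonlinear semidefinite programming problems*. SIAM J. Optim., **12**(4) (2002), 1048–1074.

[13] W.S. Levine and M. Athans, *On the determination of the optimal constant output feedback gains for linear multivariable systems*. IEEE Trans. Automat. Control, **15**(1) (1970), 44–48.

[14] Z. Liu, *Computational complexity of static output feedback stabilization*. arXiv:2610.00390 (2026).

[15] J. Löfberg, *Static output-feedback stabilization is NP-hard*. arXiv:2609.16886 (2026).

[16] P.M. Mäkilä and H.T. Toivonen, *Computational methods for parametric LQ problems: a survey*. IEEE Trans. Automat. Control, **32**(8) (1987), 658–671.

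[17] B. Monien and T. Tscheuschner, *On the power of nodes of degree four in the local max-cut problem*. Proc. CIAC, Lecture Notes in Comput. Sci., **6078** (2010), 264–275.

[18] C.H. Papadimitriou, A.A. Schäffer and M. Yannakakis, *On the complexity of local search*. Proc. STOC (1990), 438–445.

[19] A.A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*. SIAM J. Comput., **20**(1) (1991), 56–87.

[20] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*. Math. Program., **80** (1998), 195–211.
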